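# On the stability of flatness in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Hadamard space is flat if its CAT(0) inequality is always an equality, and such a space is isometric to a convex subset of a Hilbert space. We show that this fact has no dimension-free version with additive errors. For every $\varepsilon>0$ there is a compact Hadamard space of diameter $1$ in which the CAT(0) inequality is an equality up to $\varepsilon$, while every map into a Hilbert space changes some distance by at least $1/2-\varepsilon$. The constant $1/2$ is sharp. A stability estimate depending on covering numbers is also proved.

**Keywords:** Hadamard space, flat space, stability, subdifferential, building, expander.

**MSC(2020):** Primary: 53C23; Secondary: 46B85, 49J52, 51E24.

## 1. Introduction

Convex analysis on an Hadamard space can be based on the quasi-inner product of Berg and Nikolaev [4], from which Ahmadi Kakavandi and Amini [1] built a dual space and a subdifferential. The elements of this dual need not be affine along geodesics. Movahedi, Behmardi and Soleimani-damaneh [16, Theorem 3.2] showed that they are all affine exactly when the space is flat. They deduced that an everywhere subdifferentiable function on a flat space is convex [16, Theorem 3.5]. They also recalled that a flat space is isometric to a closed convex subset of a Hilbert space; see [16, Remark 3.4] and [13]. Their criterion is therefore a test for Hilbert geometry. Related exact characterizations appear in [12, 15].

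It is natural to ask whether this test tolerates errors. If the criterion of [16] holds up to a small error on a space of diameter $1$, must the space be close to a subset of a Hilbert space?

Almost-rigidity results are known for geodesically complete CAT(0) spaces of a fixed dimension; see Nagano [17]. In the other direction, Kondo [11], following Gromov [9], constructed CAT(0) cones which contain expanders and are thus far from Hilbert spaces. These cones are also far from flat, since a ball around the apex contains a tripod of the same diameter. Finite metric spaces whose small subsets embed much better than the whole space are studied in [6], and a super-reflexive Banach space whose sphere does not embed uniformly into Hilbert space is given in [19]. Neither kind of example is an Hadamard space. To our knowledge, the question above has not been answered.

We show that the answer is negative, by the largest possible margin. Every metric space of diameter $1$ maps into a Hilbert space with additive error at most $1/2$. We prove that an arbitrarily small positive bound on the error in the flatness criterion gives no improvement of this constant, even for compact Hadamard spaces. The examples also satisfy an approximate form of [16, Theorem 3.5]. They are convex hulls of expanders in products of buildings, and the main work is to control every point of such a hull. We complement them with a stability estimate for spaces with bounded covering numbers.

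Notation and quoted results are collected in Section 2, and the theorems are stated and proved in Section 3.

## 2. Preliminaries

For Hadamard spaces we refer to [2, 5]. Given points $x,y$ of an Hadamard space $(X,d)$ and $\lambda\in[0,1]$, write $x_\lambda=(1-\lambda)x\oplus\lambda y$. The CAT(0) inequality says that
$$\Delta(x,y,\lambda;z):=(1-\lambda)d^2(x,z)+\lambda d^2(y,z)-\lambda(1-\lambda)d^2(x,y)-d^2(x_\lambda,z)$$
is nonnegative. The space is *flat* if $\Delta$ vanishes identically. In any Hadamard space, the distance to a nonempty convex set is a convex function. Geodesics in a product are computed coordinatewise.

The quasi-inner product is
$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$
For $t\in\mathbb R$ and $a,b\in X$, the dual element $[t\overrightarrow{ab}]$ is a *subgradient* of $f:X\to\mathbb R$ at $x$ if $f(z)\ge f(x)+t\langle\overrightarrow{ab},\overrightarrow{xz}\rangle$ for all $z\in X$.

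Our examples are made of filtrations. Let $E$ be a finite-dimensional vector space over $\mathbb F_2$. Denote by $Y(E)$ the set of decreasing, left-continuous families $x=(x(s))_{s\ge0}$ of subspaces with $x(0)=E$ and $x(s)=0$ for large $s$. A basis *splits* $x$ if there are *weights* $x_e\ge0$, indexed by the basis vectors, such that
$$x(s)=\operatorname{span}\{e:x_e\ge s\}.$$
The multiset of weights depends only on $x$, and any two filtrations are split by a common basis. For a fixed normalizing constant $N>0$, put
$$x\cdot z=\frac1N\int_0^\infty\!\!\int_0^\infty\dim\big(x(s)\cap z(s')\big)\,ds\,ds',\qquad |x|^2=x\cdot x,$$
and $d^2(x,z)=|x|^2+|z|^2-2\,x\cdot z$. In a common splitting basis, $x\cdot z=N^{-1}\sum_e x_ez_e$.

With this metric, $Y(E)$ is an Hadamard space, and geodesics interpolate the weights linearly in a common splitting basis. Indeed, $Y(E)$ is a closed convex subset of the vectorial Tits building of $GL(E)$; see [7] and [5, II.3.14 and II.10A]. As $E$ has finitely many bases, closed bounded subsets of $Y(E)$ are compact.

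For a subspace $W$, let $[W]$ be the filtration equal to $W$ on $(0,1]$ and to $0$ on $(1,\infty)$. Then $[W]\cdot[W']=\dim(W\cap W')/N$.

Computing in a basis which splits $x$ and $y$ gives
$$\Delta(x,y,\lambda;z)=2\big(x_\lambda\cdot z-(1-\lambda)\,x\cdot z-\lambda\,y\cdot z\big),\tag{2.1}$$
$$4|x_{1/2}|^2=|x|^2+|y|^2+2\,x\cdot y,\tag{2.2}$$
$$x_\lambda(s)=\sum_{(1-\lambda)s_1+\lambda s_2\ge s}x(s_1)\cap y(s_2).\tag{2.3}$$
By (2.1), the function $x\mapsto x\cdot z$ is concave. Moreover, $x\mapsto\sum_e x_e$ is affine, and $x\mapsto\sum_e\varphi(x_e)$ is convex whenever $\varphi$ is convex.

Finally, we need an arithmetic group. Let $\mathcal D$ be the cyclic algebra of degree $3$ over $\mathbb F_2(\tau)$ defined by the extension $\mathbb F_8(\tau)$, its Frobenius automorphism, and the element $\tau/(\tau+1)$. This element has valuation $1$ at $\tau=0$ and is a unit at infinity. Hence $\mathcal D$ is a division algebra which splits over $\mathbb F_2((1/\tau))$.

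Fix an $\mathbb F_2[\tau]$-order $\Lambda\subset\mathcal D$, and let $\Gamma$ be its group of elements of reduced norm $1$. By the Behr–Harder theorem [14, Section I.3.2], $\Gamma$ is a lattice in $SL_3(\mathbb F_2((1/\tau)))$. It is therefore infinite and has Kazhdan's property (T) [3, Theorems 1.4.15 and 1.7.1].

Consequently, a lazy symmetric random walk on a finite generating set has a spectral gap which is uniform over the finite quotients of $\Gamma$ [3, Section 6.1]. Taking convolution powers, we obtain for every $h>0$ a finitely supported probability measure $\mu$ on $\Gamma$ such that
$$\frac{1-h}{|G|^2}\sum_{g,g'\in G}\|F(g)-F(g')\|^2\le\frac1{|G|}\sum_{g\in G}\sum_{\gamma\in\Gamma}\mu(\gamma)\|F(g)-F(g\gamma)\|^2\tag{2.4}$$
for every finite quotient $G$ of $\Gamma$ and every map $F$ from $G$ to a Hilbert space.

## 3. Main results

We compare two ways of measuring the failure of flatness.

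**Definition 3.1.** The *flatness defect* of a bounded Hadamard space $X$ is
$$\delta(X)=\sup\{\Delta(x,y,\lambda;z):x,y,z\in X,\ \lambda\in[0,1]\}.$$
Its *Hilbert error* is
$$\operatorname{err}(X)=\inf_F\ \sup_{x,y\in X}\big|\,\|F(x)-F(y)\|-d(x,y)\big|,$$
where $F$ ranges over all maps from $X$ into Hilbert spaces.

Expanding the definitions gives
$$\langle\overrightarrow{xx_\lambda},\overrightarrow{ab}\rangle-\lambda\langle\overrightarrow{xy},\overrightarrow{ab}\rangle=\tfrac12\big(\Delta(x,y,\lambda;b)-\Delta(x,y,\lambda;a)\big).$$
Since $\Delta\ge0$ and $\Delta(x,y,\lambda;x)=0$, the supremum of the error in the criterion of [16, Theorem 3.2] is exactly $\delta(X)/2$.

We first give two upper bounds for the Hilbert error.

**Theorem 3.2.** *Let $X$ be a bounded Hadamard space. Then $\operatorname{err}(X)\le\frac12\operatorname{diam}X$. If $X$ is covered by $k$ balls of radius $\rho$, then also*
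$$\operatorname{err}(X)\le2\rho+\sqrt{k\lceil\log_2k\rceil\,\delta(X)}.$$

*Proof.* For the first bound, map $X$ injectively to an equilateral set of side $\frac12\operatorname{diam}X$ in $\ell_2(X)$.

Let $x_1,\dots,x_k$ be the centres of the balls, and write $\delta=\delta(X)$. For a probability vector $m$ with at most $2^r$ nonzero entries, there are $b\in X$ and $v\in\mathbb R$ such that
$$0\le\sum_im_id^2(x_i,z)-d^2(b,z)-v\le r\delta\qquad(z\in X).$$
This follows by induction on $r$. Write $m=(1-\lambda)m^1+\lambda m^2$ with supports of size at most $2^{r-1}$, and take
$$b=(1-\lambda)b_1\oplus\lambda b_2,\qquad v=(1-\lambda)v_1+\lambda v_2+\lambda(1-\lambda)d^2(b_1,b_2).$$

Now let $r=\lceil\log_2k\rceil$ and $D(m,m')=\sum_{i,j}m_im'_jd^2(x_i,x_j)$. Applying the estimate twice gives
$$0\le D(m,m')-d^2(b,b')-v-v'\le2r\delta.$$
Thus $D(m-m',m-m')\le4r\delta$. By homogeneity, $D(c,c)\le r\delta\|c\|_1^2\le kr\delta\|c\|_2^2$ whenever $\sum_ic_i=0$.

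By Schoenberg's criterion [18], the numbers $d^2(x_i,x_j)+kr\delta$, for $i\ne j$, are the squared distances between $k$ points of a Hilbert space. Send each point of $X$ to the point corresponding to a nearest centre. □

Our main theorem shows that, without a bound on the covering numbers, a small defect does not improve the first estimate.

**Theorem 3.3.** *For every $\varepsilon>0$ there is a compact Hadamard space $X$ of diameter $1$ with the following properties.*

(i) *$\delta(X)\le\varepsilon$.*

(ii) *For every map $F$ from $X$ to a Hilbert space, there are $u,v,u',v'\in X$ such that*
$$d(u,v)=1,\qquad d(u',v')\le\varepsilon,\qquad\|F(u)-F(v)\|\le(1+\varepsilon)\|F(u')-F(v')\|.$$

(iii) *If $T\ge0$ and $f:X\to\mathbb R$ has at every point a subgradient $[t\overrightarrow{ab}]$ with $|t|\le T$, then $f$ is within uniform distance $\varepsilon T$ of a convex function.*

**Corollary 3.4.** *The space of Theorem 3.3 satisfies $\operatorname{err}(X)\ge\frac12-\varepsilon$. Hence, for every $\delta_0>0$,*
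$$\sup\{\operatorname{err}(X):X\text{ compact Hadamard},\ \operatorname{diam}X=1,\ \delta(X)\le\delta_0\}=\tfrac12.$$

*Proof.* Let $c$ be the larger of the errors of $F$ on the two pairs in (ii). Then $1-c\le(1+\varepsilon)(\varepsilon+c)$, so
$$c\ge\frac{1-\varepsilon-\varepsilon^2}{2+\varepsilon}\ge\frac12-\varepsilon.$$
The upper bound is Theorem 3.2. □

In particular, $X$ is at Gromov–Hausdorff distance at least $1/4-\varepsilon/2$ from every flat Hadamard space.

To prove Theorem 3.3, we represent a finite quotient $G$ of $\Gamma$ by subspaces at $L$ widely separated scales. Each point of the resulting convex hull comes with a probability measure on $G$. At each scale, its squared norm lies, up to a small error, between two quadratic forms in this measure: the form of that scale and the form of the next. The differences telescope when we average over the scales.

From now on, fix an integer $L\ge2$, put $h=1/L$, and choose $\mu$ as in (2.4). The first lemma supplies the subspaces. They are Følner subspaces of $\mathcal D$, in the sense used for skew fields in [8].

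**Lemma 3.5.** *There are positive integers $n_0,n_1,\dots$ with the following property. For every $J\ge1$ there exist a finite $\mathbb F_2$-algebra $V$, a homomorphism $\Gamma\to V^\times$ with image $G$, and subspaces*
$$1\in A_0\subset\dots\subset A_J\subset V,\qquad\dim A_i=n_i,$$
*for which (a)–(d) hold. Here an* $i$-cell *means a subspace $\xi A_i$ with $\xi\in V^\times$.*

(a) *For $i<J$ and every $i$-cell $B$, there is an $(i+1)$-cell $B^+$ containing every $i$-cell $B'$ with $B\cap B'\ne0$.*

(b) *If $g,g'\in G$ lie in a common $i$-cell and $i<j\le J$, then $\dim(gA_j\cap g'A_j)\ge(1-1/j)n_j$.*

(c) *For $g\in G$ and $\gamma\in\operatorname{supp}\mu$, the elements $g$ and $g\gamma$ lie in a common $0$-cell.*

(d) *At least $(1-h)|G|^2$ pairs $(g,g')$ satisfy $gA_{J-1}\cap g'A_{J-1}=0$.*

*Proof.* We first construct finite $\mathbb F_2$-subspaces $A_j\subset\mathcal D$. Let $A_0$ be spanned by $1$ and $\operatorname{supp}\mu$. Given $A_{j-1}$, we require that for all nonzero $a,b,c\in A_{j-1}$,
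$$ab^{-1}c\in A_j,\qquad\dim(A_j\cap a^{-1}bA_j)\ge(1-1/j)\dim A_j.\tag{3.1}$$

Choose an $\mathbb F_2(\tau)$-basis of $\mathcal D$ in which the finitely many elements $ab^{-1}c$ have polynomial coordinates. Let $M_r$ consist of the elements whose coordinates are polynomials of degree less than $r$, so that $\dim M_r=9r$.

For $s=a^{-1}b$, take a nonzero polynomial $f$ such that left multiplication by $fs$ has a polynomial matrix. If $r_0$ bounds the degrees of $f$ and of the matrix entries, then $fsM_{r-r_0}\subset M_r\cap sM_r$. Thus $A_j=M_r$ satisfies (3.1) for large $r$. Put $n_j=\dim A_j$.

Now fix $J$. For all but finitely many irreducible polynomials $P$, every nonzero element of $A_J$ is a unit of the localization $\Lambda_{(P)}$. Then $A_J$ embeds in $V=\Lambda_{(P)}/P\Lambda_{(P)}$, and its nonzero elements become units. Any two distinct elements of the infinite group $\Gamma$ remain distinct for all but finitely many $P$. We may therefore choose $P$ so that $|G|\ge2^{n_J}/h$.

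If $\xi a=\zeta b\ne0$ with $a,b\in A_i$ and $i<J$, then $\zeta A_i=\xi ab^{-1}A_i\subset\xi A_{i+1}$. This proves (a). It also shows that $gA_{J-1}\cap g'A_{J-1}\ne0$ forces $g'\in gA_J$, which gives (d). If $g=\xi a$ and $g'=\xi b$, then $g'=ga^{-1}b$, and (b) follows from (3.1). For (c), use the cell $gA_0$. □

We next choose the scales. An integer $\alpha\ge L$ determines the numbers
$$n=n_\alpha,\qquad k=2nL,\qquad\kappa=2^k,\qquad\eta=\frac h\kappa,\qquad w=\frac h{4(k+1)},$$
$$I=\Big\lfloor\frac n{\eta w^2}\Big\rfloor+1,\qquad\beta=\max\{\alpha,\kappa L\},\qquad\omega=\beta+(I+1)\kappa.$$
Define $L$ such systems of numbers by $\alpha_1=L$ and $\alpha_{l+1}=\omega_l+1$. They do not depend on $V$, so we may now apply Lemma 3.5 with $J=\omega_L$.

In the next four lemmas, one scale is fixed and its index is omitted. Put
$$R=V^{\otimes\kappa},\qquad E=V\otimes R,\qquad W_g=gA_\alpha\otimes(gA_\beta)^{\otimes\kappa}\subset E.$$
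Normalize $Y(E)$ by $N=\dim W_g$, and $Y(V)$ by $n$.

For a cell $B$, write $\widehat B=B^{\otimes(\kappa+1)}\subset E$. For a set $S\subset G$ and a subspace $Z\subset V$, define
$$H_i^S(Z)=\sum\big\{\widehat B:\ B\text{ an }i\text{-cell},\ B\cap Z\ne0,\ B\cap S\ne\emptyset\big\}.$$
This subspace increases with $Z$, and by Lemma 3.5(a) it increases with $i$. The tensor factor $R$ serves to separate different cells, as follows.

**Lemma 3.6.** *Let $\dim Z\le k$ and $i+\kappa\le J$.*

(i) *For some $j\le i+\kappa$ there are $j$-cells $B_1,\dots,B_r$, with $0\le r<\kappa$, which all meet $S$ and have pairwise zero intersections, such that every cell occurring in $H_i^S(Z)$ lies in one of them.*

(ii) *There are linear maps $\Pi_c:R\to R$ such that $\mathrm{id}\otimes\Pi_c$ is the identity on $\widehat B_c$ and vanishes on $\widehat B_{c'}$ for $c'\ne c$.*

(iii) *For every subspace $Z'\subset V$,*
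$$H_i^S(Z)\cap(Z'\otimes R)\subset H_{i+\kappa}^S(Z').$$

*Proof.* (i) For each nonzero $v\in Z$ lying in a cell that occurs in $H_i^S(Z)$, choose one such cell $B_v$. There are fewer than $\kappa$ cells $B_v^+$, and every occurring cell lies in one of them. As long as two cells of the current list have nonzero intersection, discard one of the two and replace every remaining cell $B$ by $B^+$. Each step shortens the list and preserves the covering property. The process therefore stops at a level $j\le i+\kappa$.

(ii) For each $c'\ne c$, take a linear map $V\to V$ which is the identity on $B_c$ and zero on $B_{c'}$. Let $\Pi_c$ be the tensor product of these $r-1$ maps and $\kappa-r+1$ identity maps.

(iii) Let $v$ belong to the left side, and write $v=\sum_cv_c$ with $v_c\in\widehat B_c$. Then
$$v_c=(\mathrm{id}\otimes\Pi_c)v\in(Z'\otimes R)\cap(B_c\otimes R)=(Z'\cap B_c)\otimes R.$$
If $v_c\ne0$, it follows that $B_c\cap Z'\ne0$. Hence $v_c\in H_j^S(Z')\subset H_{i+\kappa}^S(Z')$. □

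For $x\in Y(E)$ and a subspace $H\subset E$, define $\sigma(x,H)\ge0$ by
$$\sigma^2(x,H)=\frac2N\int_h^\infty(s-h)\dim\frac{x(s)}{x(s)\cap H}\,ds.\tag{3.2}$$
It decreases as $H$ grows, and $\sigma(x,H)\le|x|$. The idea of obtaining convex functions on buildings from dimensions of this kind is familiar from Hirai's work on submodular functions [10]. We give a direct proof of the case we need.

**Lemma 3.7.** *The function $\sigma(\cdot,H)$ is convex on $Y(E)$.*

*Proof.* The set $C_H=\{z:z(s)\subset H\text{ for all }s>h\}$ is convex by (2.3). We show that $\sigma(x,H)=d(x,C_H)$. In a basis which splits $x$ and $[H]$,
$$\sigma^2(x,H)=\frac1N\sum_{e\notin H}(x_e-h)_+^2.$$
Replacing $x_e$ by $\min\{x_e,h\}$ for $e\notin H$ gives a point of $C_H$ at distance $\sigma(x,H)$ from $x$.

Conversely, let $z\in C_H$. In a basis which splits $x$ and $z$, put $H'=\operatorname{span}\{e:z_e>h\}\subset H$. Then
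$$d^2(x,z)\ge\frac1N\sum_{e\notin H'}(x_e-h)_+^2=\sigma^2(x,H')\ge\sigma^2(x,H).\qquad\square$$

Let $\mathcal P\subset\mathbb R^G$ be the simplex of probability measures on $G$, with vertices $\mathbf 1_g$. Let $\mathcal C$ be the convex hull, without closure, of the points
$$p_g=([gA_\alpha],[W_g],\mathbf 1_g)\in Y(V)\times Y(E)\times\mathcal P\qquad(g\in G).$$
Thus $\mathcal C=\bigcup_r\mathcal C_r$, where $\mathcal C_0=\{p_g:g\in G\}$ and $\mathcal C_{r+1}$ is the union of the segments with endpoints in $\mathcal C_r$. For every $(y,x,m)\in\mathcal C$, all weights of $y$ and $x$ lie in $[0,1]$, and
$$\sum_ey_e=n,\qquad\sum_ex_e=N,\qquad x(s)\subset y(s)\otimes R\quad(s\ge0).\tag{3.3}$$
Indeed, these conditions hold at each $p_g$ and are preserved along segments, the last one by (2.3). In particular, $|x|\le1$.

The next lemma is the main step. Its estimate does not depend on the number of convex combinations needed to reach a point.

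**Lemma 3.8.** *For every $S\subset G$ and every $(y,x,m)\in\mathcal C$,*
$$\sigma\big(x,H^S_{\beta+I\kappa}(y(h))\big)\le m(G\setminus S)+2\eta.$$

*Proof.* For $p=(y,x,m)\in\mathcal C$ and $0\le j\le I$, put
$$F_j(p)=\sigma\big(x,H^S_{\beta+j\kappa}(y(h))\big).$$
Then $1\ge F_0\ge\dots\ge F_I\ge0$. Consider the bounded function
$$\Psi(p)=\frac1I\sum_{j=0}^{I-1}F_j(p)-m(G\setminus S)+\frac\eta n\sum_ey_e^2,$$
and let $M=\sup_{\mathcal C}\Psi$. It suffices to prove $M\le2\eta$.

If $g\in S$, the cell $gA_\beta$ contains both $g$ and $gA_\alpha$. Hence $W_g\subset H_\beta^S(gA_\alpha)$, and all $F_j(p_g)$ vanish. If $g\notin S$, then $\mathbf 1_g(G\setminus S)=1$. In both cases,
$$\Psi(p_g)\le\eta.\tag{3.4}$$

*Step 1: a convex substitute for $\Psi$.* Fix $p=(y,x,m)\in\mathcal C$. By (3.3), at most $k$ weights of $y$ are at least $h/2$. Some interval $(\theta-w,\theta+w)\subset(h/2,h)$ therefore contains no weight of $y$. Put $Z=y(\theta)$, so that $\dim Z\le k$, and let
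$$\varphi(s)=s^2-(w-|s-\theta|)_+^2.$$
This function is convex: on $[\theta-w,\theta+w]$ it is the maximum of the tangents to $s^2$ at the two endpoints, and elsewhere it equals $s^2$. For $p'=(y',x',m')\in\mathcal C$, define
$$Q(p')=\frac1I\sum_{j=0}^{I-1}\sigma\big(x',H^S_{\beta+j\kappa}(Z)\big)-m'(G\setminus S)+\frac\eta n\sum_e\varphi(y'_e).$$
Since $Z$ is fixed, $Q$ is convex by Lemma 3.7.

For $s\ge h$, we have $x(s)\subset y(h)\otimes R$. Lemma 3.6(iii) then gives
$$x(s)\cap H^S_{\beta+j\kappa}(Z)\subset H^S_{\beta+(j+1)\kappa}(y(h)).$$
By (3.2), $\sigma(x,H^S_{\beta+j\kappa}(Z))\ge F_{j+1}(p)$. Also, $\varphi(y_e)=y_e^2$ for every weight of $y$. Consequently,
$$Q(p)\ge\Psi(p)-\frac{F_0(p)-F_I(p)}I\ge\Psi(p)-\frac1I.\tag{3.5}$$

*Step 2: a maximum principle.* Call $p'\in\mathcal C$ an *inner point* if $y'(\theta)=Z$ and $\theta$ is not a weight of $y'$. Call it an *exit point* if $y'(h)\subset Z$ and $\theta$ is a weight of $y'$. In both cases $y'(h)\subset Z$, and so $Q(p')\le\Psi(p')$. At an exit point, the identity $\varphi(\theta)=\theta^2-w^2$ improves this to $Q(p')\le M-\eta w^2/n$.

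We claim that every inner point satisfies
$$Q(p')\le\max\{\eta,\ M-\eta w^2/n\}.\tag{3.6}$$
For inner points of $\mathcal C_0$, this follows from (3.4). Assume it for the inner points of $\mathcal C_r$, and let $p'$ be an inner point of a segment $[q_1,q_2]$ with $q_1,q_2\in\mathcal C_r$. One basis of $V$ splits the first coordinate along the whole segment, and the weights vary affinely.

For $i=1,2$, move from $p'$ towards $q_i$. Stop when a weight first equals $\theta$, or at $q_i$ if this never happens. In the first case, each basis vector whose weight is at least $h$ at the stopping point had weight greater than $\theta$ at $p'$, and so belongs to $Z$. The stopping point is then an exit point. In the second case, $q_i$ is an inner point of $\mathcal C_r$.

Thus both stopping points satisfy (3.6). Since $p'$ lies between them and $Q$ is convex, the claim follows by induction.

*Step 3: conclusion.* The point $p$ is itself inner. Combining (3.5) with (3.6), and taking the supremum over $p$, gives
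$$M-\frac1I\le\max\{\eta,\ M-\eta w^2/n\}.$$
Since $1/I<\eta w^2/n\le\eta$, we obtain $M\le\eta+1/I\le2\eta$. □

We can now bound the norm of a point of the hull in terms of its measure.

**Lemma 3.9.** *For every $(y,x,m)\in\mathcal C$,*
$$|x|^2\le(m\otimes m)\{(g,g'):g,g'\text{ lie in a common }\omega\text{-cell}\}+3h.$$

*Proof.* Apply Lemma 3.6(i) with $S=G$, $Z=y(h)$ and $i=\beta+I\kappa$. Each resulting cell $B_c$ lies in an $\omega$-cell, and the sets $B_c\cap G$ are disjoint. Put $m_c=m(B_c\cap G)$. Then $\sum_cm_c^2$ is at most the probability in the statement.

The inequality $s^2\le(s-h)_+^2+2hs$ and (3.3) give $|x|^2\le\sigma^2(x,0)+2h$. It therefore suffices to prove
$$\sigma^2(x,0)\le\sum_cm_c^2+h.$$
If $r=0$, then $H_i^G(Z)=0$, and Lemma 3.8 gives $\sigma^2(x,0)\le4\eta^2\le h$.

Otherwise, let $H_c=\sum_{c'\ne c}\widehat B_{c'}$. A cell containing an element of $G\setminus B_c$ cannot lie in $B_c$, so $H_i^{G\setminus B_c}(Z)\subset H_c$. By Lemma 3.8,
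$$\sigma(x,H_c)\le m_c+2\eta.$$
Lemma 3.6(ii) shows that $\bigcap_cH_c=0$. Thus $\dim U\le\sum_c\dim\big(U/(U\cap H_c)\big)$ for every subspace $U\subset E$. Using (3.2) and $\kappa\ge8$, we get
$$\sigma^2(x,0)\le\sum_c(m_c+2\eta)^2\le\sum_cm_c^2+4\eta+4\kappa\eta^2\le\sum_cm_c^2+h.\qquad\square$$

It remains to put the scales together.

*Proof of Theorem 3.3.* Restore the scale index $l$, and give $Y=\prod_{l=1}^LY(E_l)$ the metric and scalar product
$$d^2(x,z)=\frac1L\sum_ld^2(x^l,z^l),\qquad x\cdot z=\frac1L\sum_lx^l\cdot z^l.$$
Identities (2.1) and (2.2) hold in $Y$. Put $u_g=([W_g^l])_{l=1}^L$, and let $\widetilde X$ be the closed convex hull of the points $(u_g,\mathbf 1_g)$ in $Y\times\mathcal P$. It is compact. Its projection $X_0\subset Y$ is compact and convex, and hence is an Hadamard space. Let $X$ be $X_0$ with all distances divided by $\sqrt2$.

Define
$$K_l(g,g')=\frac{\dim(W^l_g\cap W^l_{g'})}{N_l}\quad(l\le L),\qquad K_{L+1}=1,\qquad K=\frac1L\sum_{l=1}^LK_l,$$
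and extend these kernels bilinearly to $\mathbb R^G$. If $g,g'$ lie in a common $i$-cell with $i<\alpha_l$, then Lemma 3.5(b) gives
$$K_l(g,g')\ge(1-1/\alpha_l)(1-1/\beta_l)^{\kappa_l}\ge1-2h.\tag{3.7}$$

For $p=(x,m)$ and $p'=(x',m')$ in $\widetilde X$, put $\rho(p,p')=x\cdot x'-K(m,m')$. We claim that
$$0\le\rho(p,p')\le12h.\tag{3.8}$$
The function $\rho$ is continuous, is concave in each variable separately, and vanishes on pairs of generating points. This proves the lower bound.

For the upper bound, first let $(x,m)$ lie in the convex hull of the generating points. For each $l$, the same convex combinations of the points $p_g$ produce a point $(y,x^l,m)$ of the set $\mathcal C$ of scale $l$. Since $\omega_l<\alpha_{l+1}$ for $l<L$, and $K_{L+1}=1$, Lemma 3.9 and (3.7) give
$$|x^l|^2\le K_{l+1}(m,m)+5h.$$
Averaging over $l$ yields
$$|x|^2\le K(m,m)+\frac{1-K_1(m,m)}L+5h\le K(m,m)+6h.$$
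By continuity, $\rho(q,q)\le6h$ for all $q\in\widetilde X$. If $q$ is the midpoint of $p$ and $p'$, then (2.2) gives
$$\rho(p,p)+\rho(p',p')+2\rho(p,p')=4\rho(q,q)\le24h.$$
This proves (3.8).

(i) Lift $x,y,z\in X_0$ to $p,p',q\in\widetilde X$, and put $p_\lambda=(1-\lambda)p\oplus\lambda p'$. By (2.1), the bilinearity of $K$ and (3.8),
$$\Delta(x,y,\lambda;z)=2\big(\rho(p_\lambda,q)-(1-\lambda)\rho(p,q)-\lambda\rho(p',q)\big)\le24h.$$
After rescaling, $\delta(X)\le12h$.

(ii) Points of $X_0$ satisfy $|x|\le1$ and $x\cdot z\ge0$, so $\operatorname{diam}X\le1$. In $X$ we have
$$d^2(u_g,u_{g'})=1-K(g,g').$$
By Lemma 3.5(d), this equals $1$ for at least $(1-h)|G|^2$ pairs. In particular, $\operatorname{diam}X=1$. By Lemma 3.5(c) and (3.7), $d(u_g,u_{g\gamma})\le\sqrt{2h}$ for $\gamma\in\operatorname{supp}\mu$. Applying (2.4) to $g\mapsto F(u_g)$ gives
$$(1-h)\min_{d(u_g,u_{g'})=1}\|F(u_g)-F(u_{g'})\|\le\max_{g\in G,\ \gamma\in\operatorname{supp}\mu}\|F(u_g)-F(u_{g\gamma})\|.$$

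(iii) The quasi-inner product of $X$ is
$$\langle\overrightarrow{ab},\overrightarrow{xz}\rangle=\tfrac12(b\cdot z-a\cdot z-b\cdot x+a\cdot x).$$
Fix lifts of $a,b,x$ to $\widetilde X$. By (3.8), this expression differs by at most $12h$ from an affine function of $m$ as $(z,m)$ ranges over $\widetilde X$.

The hypothesis on $f$ says that $f$ is a supremum of functions $f(x)+t\langle\overrightarrow{ab},\overrightarrow{xz}\rangle$ of $z$, with $|t|\le T$. Let $\widetilde f$ be the supremum of the corresponding affine functions on $\mathcal P$. Then $\widetilde f$ is convex, and $|f(z)-\widetilde f(m)|\le12hT$ on $\widetilde X$. Since $\widetilde X$ is convex, the function
$$z\longmapsto\inf\{\widetilde f(m):(z,m)\in\widetilde X\}$$
is convex on $X$. It differs from $f$ by at most $12hT$.

All three assertions follow once $L$ is so large that $12h\le\varepsilon$, $\sqrt{2h}\le\varepsilon$ and $(1-h)^{-1}\le1+\varepsilon$. □

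We end with two limitations of the construction. Theorem 3.2 forces the covering numbers of any such examples to tend to infinity as $\varepsilon\to0$, but the construction gives no matching upper bound, and the optimal dependence remains undetermined. Also, our spaces are convex subsets of products of buildings. We do not know whether the same instability occurs for balls in geodesically complete Hadamard spaces.
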